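\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\lbeta}{\underline{\beta}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Price of Irrelevant Covariates in\\ Dimension-Adaptive Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a two-armed non-parametric bandit with $d$ uniformly distributed covariates, of which only an unknown subset affects the payoffs. If the size $s$ of this subset is known, the other covariates cost only a poly-logarithmic factor in regret. Gur, Momeni and Wager asked whether one can adapt to both the smoothness and $s$ at a cost that grows slowly with $d$. We show that the cost is in general polynomial, even for self-similar payoffs of known smoothness. For Lipschitz payoffs with margin exponent one, the minimax rates for $s=1$ and $s=2$ are $T^{1/3}$ and $T^{1/2}$. Up to logarithms, a policy that attains the first rate must incur regret $\min\{d\sqrt T,\,T^{7/12}\}$ when $s=2$, and the smallest factor by which a policy can miss both rates is $\min\{d^{2/5},\,T^{1/27}\}$. We design a policy that attains these bounds. For all H\"older exponents $\beta\le1$ and margin exponents $\alpha\le1/\beta$, we determine the optimal trade-off for $s=2$ in every ambient dimension, and for every fixed $s$ when $d$ is bounded or $d\ge\sqrt T$. Adaptation has poly-logarithmic cost for all $d$ and all bounded ranges of $s$ if and only if $\alpha\beta\le1/2$.
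\end{abstract}

\section{Introduction}

In a contextual multi-armed bandit (MAB) problem, a decision maker repeatedly observes a vector of covariates, selects an action, and sees the reward of that action alone. With $d$ covariates, $\beta$-H\"older payoffs and margin exponent $\alpha$, the minimax regret over $T$ periods is of order $T^{1-\beta(1+\alpha)/(2\beta+d)}$ (Rigollet and Zeevi 2010, Perchet and Rigollet 2013). This is almost linear unless $d$ is small. Non-parametric policies are therefore useful mainly when few of the recorded covariates matter. The number that do, which we call the \emph{intrinsic dimension}, is rarely known.

Gur, Momeni and Wager (2022) studied the corresponding problem for the smoothness $\beta$. They proved that adapting to $\beta$ is impossible in general. They also proved that for self-similar payoffs it costs only a factor $(\log T)^c$, with $c$ bounded in $d$. Their paper ends by asking for a policy that adapts to the intrinsic dimension as well, at a small cost that does not grow fast with $d$. We determine how far their result can be extended in this direction.

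To see the difficulty, consider a platform that has learned to choose between two offers on the basis of age. It would like to confirm that no second covariate singles out users for whom the other offer is better. Each experiment is costly if the age rule is right. With one candidate covariate, the economical method is a spot check: pick a few narrow ranges of that covariate and experiment heavily in them. With $d$ candidates, spot checks cannot be shared, because a user chosen for the value of one covariate is an ordinary user as far as the others are concerned. Experiments on randomly chosen users serve all candidates at once, which explains why \emph{estimation} depends only logarithmically on $d$. But they are an inefficient way to find rare subgroups. We prove that no policy can avoid this dilemma.

\subsection{Main Contributions}

\textit{(1) A lower bound that grows with the ambient dimension.} We exhibit one self-similar instance with a single relevant covariate. For any policy with regret at most $B$ on it, we bound from below the worst-case regret over self-similar instances with $s\ge2$ relevant covariates (Theorem~\ref{thm:lower}). For $s=2$ and $\alpha\beta\ge1/2$, the bound grows linearly in $d$ until it saturates. The proof must handle policies that decide whether to experiment after seeing the covariates, and in the light of all past rewards.

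\textit{(2) A matching policy.} We design a policy that adds relevant covariates one at a time, and spends a given regret budget on looking for the next one (Theorem~\ref{thm:upper}). It needs no lower bound on the effect of a relevant covariate, and no knowledge of the margin exponent. Under self-similarity it needs no knowledge of the smoothness either (Theorem~\ref{thm:joint}).

\textit{(3) The cost of adaptation.} The bounds agree up to logarithms for $s=2$ and all $d$, and for all $s$ when $d$ is bounded or $d\ge\sqrt T$. They show that $\alpha\beta=1/2$ is the threshold for adaptation at poly-logarithmic cost (Corollary~\ref{cor:cost}). For $s\ge3$ and intermediate $d$, a gap remains between them.

\subsection{Related Literature}

\noindent\textbf{Non-parametric Contextual MAB.} Hu, Kallus and Mao (2022) extend the minimax rates to $\beta>1$. Following Gur et al.\ (2022), self-similarity has been used to adapt to smoothness in transfer learning (Cai, Cai and Li 2024) and in single-index bandits (Ma and Cai 2025).

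\textbf{Intrinsic Dimension.} Reeve, Mellor and Brown (2018) and Guan and Jiang (2018) adapt to covariates that lie on a low-dimensional set, a structure that is visible without experimenting. Li, Chen and Hong (2023) study the notion used here, with a continuous action. They recover the rate of the intrinsic dimension when $d$ is fixed and each relevant covariate has a partial derivative bounded away from zero on some region. Such a condition excludes weak effects, which are the source of the cost that we identify.

\textbf{Model Selection in Contextual MAB.} Regret trade-offs between smoothness classes appear in Locatelli and Carpentier (2018), Hadiji (2019) and Gur et al.\ (2022). Their lower bounds hide a bump in a rarely sampled region, and we use that device in Step~4 of Appendix~\ref{app:lower}. It produces no dependence on the number of irrelevant covariates. The closest lower bound to ours is that of Marinov and Zimmert (2021) for finite policy classes, which hides the signal in one of many covariates behind a costly action. In the stochastic case their bound is tight for algorithms that pick a decision rule before seeing the covariates, and is weaker for general algorithms. In our problem, the ability to look first changes the optimal rate. On the algorithmic side, we follow Foster, Krishnamurthy and Luo (2019) in exploiting the fact that testing a model is cheaper than estimating a larger one.

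\textbf{Testing.} Priors with random signs and quadratic test statistics are classical (Ingster and Suslina 2003). Balcan, Blais, Blum and Yang (2012) showed that choosing queries from a random pool of polynomial size does not make Boolean dictator functions cheap to test. Our lower bound rests on a related effect. It uses a hyperbolic cosine potential of the kind used for balanced allocations (Peres, Talwar and Wieder 2010). Our policy divides its effort among regions by a randomized form of Levin's work investment strategy (see Goldreich 2014).

\section{Problem Formulation}

\noindent\textbf{Reward and Feedback Structure.} In each period $t=1,\dots,T$, a covariate vector $X_t$ is drawn uniformly from $[0,1]^d$, independently of the past. A policy $\pi$ selects an arm $\pi_t\in\{1,2\}$ as a function of $X_t$, past observations and its own randomization. It then observes a Bernoulli reward $Y_t$ with mean $f_{\pi_t}(X_t)$. An instance is a pair $\sP=(f_1,f_2)$, and its gap function is $g=f_1-f_2$.

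\medskip\noindent\textbf{Performance.} The regret of $\pi$ is
\[
\cR^\pi(\sP;T)=\E\sum_{t=1}^T\Big(\max_k f_k(X_t)-f_{\pi_t}(X_t)\Big).
\]

\subsection{Model Assumptions}

Fix $\lbeta\in(0,1]$, $L\ge1$ and an integer $\bar s\le d$.

\begin{assumption}[Smoothness]
For some $\beta\in[\lbeta,1]$, one has $|f_k(x)-f_k(x')|\le L\|x-x'\|_\infty^\beta$ for all $k,x,x'$.
\end{assumption}

\begin{assumption}[Margin condition]
For some $\alpha\in(0,1/\beta]$ and $C_0>0$, one has $\Prob\{0<|g(X_1)|\le\delta\}\le C_0\delta^\alpha$ for all $\delta>0$.
\end{assumption}

\begin{assumption}[Intrinsic dimension]
Both payoff functions depend only on the coordinates in an unknown set $S\subseteq\{1,\dots,d\}$ with $|S|\le s\le\bar s$.
\end{assumption}

\begin{assumption}[Self-similarity]
For some $b>0$ and $l_0\ge0$, and all integers $q\ge2$ and $l\ge l_0$, there are an arm $k$ and a cube of the regular grid of side $q^{-l}$ on which $f_k$ deviates somewhere from its average over that cube by at least $bq^{-l\beta}$.
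\end{assumption}

Assumption 4 is the condition of Gur et al.\ (2022) for exponents at most one. Let $\cP_s$ be the class defined by Assumptions 1--3, and let $\cP_s^{\rm ss}$ be the subclass that also satisfies Assumption 4. Our lower bound holds a fortiori in their model, where the covariate density is only required to be bounded above and below.

\subsection{The Cost of Adaptation}

Throughout, write
\[
a=\alpha\beta\in(0,1],\qquad \zeta_s=1-\frac{\beta+a}{2\beta+s}.
\]
If $S$ were known, the minimax regret over $\cP_s$ would be of order $T^{\zeta_s}$. Note that $\zeta_s\ge1/2$ for $s\ge2$, and that $\zeta_1\ge1/2$ exactly when $a\le1/2$.

\begin{definition}[Cost of adapting to the intrinsic dimension]
\[
\Lambda(T,d)=\inf_\pi\ \max_{1\le s\le\bar s}\ \sup_{\sP\in\cP_s^{\rm ss}}\ \frac{\cR^\pi(\sP;T)}{T^{\zeta_s}}.
\]
\end{definition}

Constants $c,C$ may change from line to line. They may depend on the parameters in the assumptions, but never on $T$, $d$ or the budget $B$ below. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides such constants and fixed powers of $\log(dT)$.

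\section{Impossibility of Costless Adaptation to the Intrinsic Dimension}

Let $c_0=1/256$, and define the nominal instance $\sP_0$ by
\begin{equation}\label{eq:nominal}
f_2(x)=\tfrac12+c_0x_1^\beta,\qquad f_1(x)=f_2(x)-c_0a^\beta x_1^{1/\alpha}.
\end{equation}
For $s\ge2$, $B\ge1$ and $N\in[1,\infty]$, define
\begin{equation}\label{eq:F}
F_s(B,N)=\sup_{H\ge H_B}\ TH^{-a}\min\Big\{H^{-\beta},\ \frac{H^{(s-1)/2}}B,\ \frac NB\Big\},
\qquad H_B=B^{\frac1{\beta+s-a}}.
\end{equation}
Set $F_1=0$.

\begin{theorem}[The price of irrelevant covariates]\label{thm:lower}
Fix $\beta,\alpha$ and $s\ge2$. Let $b\le1/512$, and let $C_0$ exceed a constant that depends only on $\beta,\alpha,s$. Then $\sP_0\in\cP_1^{\rm ss}$, and there are $c,T_0>0$ such that the following holds for all $T\ge T_0$, $d\ge s$ and $B\in[T^{\zeta_1},T^{\zeta_2}]$. Every policy with $\cR^\pi(\sP_0;T)\le B$ satisfies
\[
\sup_{\sP\in\cP_s^{\rm ss}}\cR^\pi(\sP;T)\ \ge\ c\Big(T^{\zeta_s}+\frac{F_s(B,d)}{(\log T)^6}\Big).
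\]
\end{theorem}

We record three evaluations of \eqref{eq:F}. If $s=2$ and $a\ge1/2$, the expression under the supremum is non-increasing in $H$, so
\begin{equation}\label{eq:F2}
F_2(B,d)=TB^{-\frac{\beta+2}{\beta+2-a}}\min\Big\{d,\ B^{\frac1{2(\beta+2-a)}}\Big\}.
\end{equation}
If $s\ge3$ and $N\ge B$, the third term in the minimum plays no role. The supremum is then attained where the first two are equal, so
\begin{equation}\label{eq:Fs}
F_s(B,N)=TB^{-\frac{2(\beta+a)}{2\beta+s-1}}.
\end{equation}
Finally,
\begin{equation}\label{eq:free}
F_s(B,\infty)\le T^{\zeta_s}\qquad\text{for all }B\ge\sqrt T.
\end{equation}
To check \eqref{eq:free}, use the first term of the minimum when $H\ge T^{1/(2\beta+s)}$. For smaller $H$, the second term gives at most $\sqrt T H^{s/2-a}\le T^{\zeta_s}$.

\begin{example}[Lipschitz payoffs]
Let $\alpha=\beta=1$, so that $\sP_0$ is linear, $\zeta_1=1/3$ and $\zeta_2=1/2$. Then $F_2(B,d)=TB^{-3/2}\min\{d,B^{1/4}\}$. A policy with regret $O(T^{1/3})$ on this one instance has worst-case regret $\widetilde\Omega(\min\{d\sqrt T,T^{7/12}\})$ when two covariates are relevant.
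\end{example}

\begin{example}[Rougher payoffs]
Let $\beta<1$ and $\alpha=1/\beta$. Then $\zeta_2=1/2$, while
\[
F_2(T^{\zeta_1},2)\ge T^{\frac12+\frac{1-\beta}{2(\beta+1)(2\beta+1)}}.
\]
The cost of adaptation is thus a power of $T$ already for $d=2$, in spite of self-similarity.
\end{example}

\subsection{Key Ideas in the Proof of Theorem~\ref{thm:lower}}

Fix a resolution $H$ and let $\Delta=H^{-\beta}$. Under $\sP_0$ there is a slab of mass about $H^{-a}$ on which arm 1 is worse by about $\Delta$. The policy can afford about $B/\Delta$ pulls of arm 1 there. Resolving a change of size $\Delta$ takes about $\Delta^{-2}$ pulls, so the policy can afford about $\nu=B\Delta$ such measurements.

Nature picks one of $N\asymp d$ disjoint blocks of $s-1$ further coordinates, and divides the range of that block into $K=H^{s-1}$ cells. In a random fraction $\rho$ of the cells, it raises or lowers the payoff of arm 1 by a multiple of $\Delta$. Suppose that $\nu$ is somewhat smaller than $K$. Pulls that are spread evenly yield information of order $\rho^2\nu^2/K$ about every block. Pulls that are concentrated resolve about $\nu$ cells \emph{in total over all blocks}, and so yield information of order $\rho\nu/N$ about a typical block.

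The main step, Lemma~\ref{lem:info}, shows that no policy can exceed the sum of these two quantities by more than logarithmic factors. Whatever cells the policy regards as promising, a fresh covariate vector falls in at most twice the expected number of them, plus about $\log T$. Hence a fraction $\rho\approx\min\{1,\sqrt K/\nu,N/\nu\}$ stays hidden, and these are the three terms of \eqref{eq:F}. The full proof is in Appendix~\ref{app:lower}.

\section{Adaptivity to the Intrinsic Dimension}

\subsection{Performance Guarantees}

The \emph{Audited Forward Selection} (\texttt{AFS}) policy of \S\ref{sec:policy} takes a budget $B\ge1$ as input. It does not use $S$, $s$, $\alpha$ or $C_0$.

\begin{theorem}[Regret of \texttt{AFS}]\label{thm:upper}
For every $s\le\bar s$ and $T\ge2$,
\begin{equation}\label{eq:upper}
\sup_{\sP\in\cP_s}\cR^{\texttt{AFS}}(\sP;T)\le C\log^7(dT)\,\Big(B+T^{\zeta_s}+F_s(B,d^{s-1})\Big),
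\end{equation}
where $C$ depends only on $\lbeta,\bar s,L,\alpha$ and $C_0$.
\end{theorem}

If $s$ is known, one may take $B=T^{\zeta_s}$. By \eqref{eq:free}, the regret is then $\widetilde O(T^{\zeta_s})$ for every $d$. The polynomial dependence on $d$ in Theorem~\ref{thm:lower} is therefore due to not knowing \emph{how many} covariates matter. Not knowing \emph{which} ones matter is almost free.

\begin{theorem}[Unknown smoothness with self-similar payoffs]\label{thm:joint}
Let $\vartheta:[\lbeta,1]\to[0,1]$ be Lipschitz. There is a policy that uses only $T,d,L,\lbeta,\bar s$ and $\vartheta$, and that satisfies \eqref{eq:upper} over every class $\cP_s^{\rm ss}$ with $B=T^{\vartheta(\beta)}$. Here $C$ and the exponent $7$ are replaced by other constants independent of $T$ and $d$.
\end{theorem}

For $B\in[T^{\zeta_1},T^{\zeta_2}]$, the regret of \texttt{AFS} over $\cP_1$ is $\widetilde O(B)$. Its regret over $\cP_s$ matches Theorem~\ref{thm:lower} up to logarithms if $s=2$, or if $d$ is at most poly-logarithmic in $T$. It also matches if $d\ge\sqrt T$: then either \eqref{eq:free} applies, or $d\ge B$ and the third term in \eqref{eq:F} is inactive. In all these cases, $T^{\zeta_s}+F_s(B,d)$ is the optimal trade-off.

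\begin{corollary}[The cost of adaptation]\label{cor:cost}
\leavevmode
\begin{enumerate}
\item If $\alpha\beta\le1/2$, then $\Lambda(T,d)=\widetilde O(1)$ for every $\bar s$. This is attained without knowing $\alpha$ or $\beta$.
\item If $\alpha\beta>1/2$ and $\bar s$ is a large enough constant, then there is $c>0$ such that $\Lambda(T,d)\ge T^c$ for all large $T$ and all $d\ge\sqrt T$.
\item If $\alpha=\beta=1$ and $\bar s=2$, then $\Lambda(T,d)=\widetilde\Theta\big(\min\{d^{2/5},T^{1/27}\}\big)$.
\end{enumerate}
In Parts 2 and 3, $b$ and $C_0$ are as in Theorem~\ref{thm:lower}.
\end{corollary}

\subsection{The AFS Policy}\label{sec:policy}

An \emph{$(I,l)$-cell} is a subset of $[0,1]^d$ obtained by restricting each coordinate in $I$ to a dyadic interval of length $2^{-l}$. For a set $E$, let $|E|$ be its volume and $g(E)$ the average of $g$ over it. To \emph{explore} is to pull a uniformly random arm, and to record $Z_t=2Y_t$ if it is arm 1 and $Z_t=-2Y_t$ otherwise. Thus $\E[Z_t\mid X_t]=g(X_t)$. For a large constant $\kappa=\kappa(\lbeta,\bar s)\ge10\bar s^2$, set
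\[
\lambda=\lceil\kappa\log(dT)\rceil,\qquad \epsilon_l=16L2^{-l\beta},\qquad n_{l,m}=2\lambda\lceil\kappa2^{l(2\beta+m)}\rceil .
\]

\noindent\textbf{Stages.} The policy keeps a set $R$ of coordinates, initially empty. Write $m=|R|$, and call $(R,l)$-cells \emph{bins}. A stage runs an elimination routine together with a collection of audits. When an audit flags a coordinate, that coordinate is added to $R$, all data are discarded, and a new stage begins. If several are flagged at once, any one is used.

\medskip\noindent\textbf{Elimination.} This is a phased version of the \texttt{ABSE} policy of Perchet and Rigollet (2013). Let $A_0=[0,1]^d$. Phase $l\ge1$ lasts $n_{l,m}$ periods and explores whenever $X_t\in A_{l-1}$. At its end, for each level-$l$ bin $Q\subseteq A_{l-1}$, compute
\[
\hat g(Q)=\frac1{n_{l,m}|Q|}\sum_{t\text{ in phase }l}Z_t\one\{X_t\in Q\}.
\]
The bins with $|\hat g(Q)|\le5\epsilon_l$ form $A_l$. The others are \emph{settled at level $l$}. In a settled bin the policy pulls the arm indicated by the sign of $\hat g(Q)$, unless some audit requests exploration.

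\medskip\noindent\textbf{Sampling.} At the end of phase $l$, the policy starts $\lambda$ independently randomized audits for each order $r\in\{1,\dots,\bar s-m\}$ and each rate $p\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Each audit lasts $n=n_{l,m+r}$ periods, during which elimination continues.

A \emph{probe} is a triple $(I,j,E)$, where $I$ is a set of $r$ coordinates outside $R$, $j\in I$, and $E\subseteq A_l$ is an $(R\cup I,l)$-cell. Let $E^{-j}$ be the cell obtained from $E$ by dropping the restriction on coordinate $j$.

For each level-$l$ bin $Q\subseteq A_l$, the audit draws $V_Q$ uniformly from $[0,1]$ and sets $\theta_Q=\min\{1,p/V_Q\}$. It \emph{selects} each probe by an independent coin of bias $p/d^r$, and it also selects all probes in bins with $\theta_Q=1$. In each period it draws $U_t$ uniformly from $[0,1]$, and requests exploration in either of two cases:
\begin{itemize}
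\item $X_t$ lies in a level-$l$ bin $Q\subseteq A_l$ and $U_t\le\theta_Q$;
\item for some selected probe, either $X_t\in E$, or $X_t\in E^{-j}$ and $U_t\le2^{-l}$.
\end{itemize}
A request in a bin that has been settled at level $l'$ is charged $\epsilon_{l'}$. Other requests are free. If $R\neq\emptyset$, an audit is abandoned as soon as a request would take its total charges above $\lambda^4B$. If $R=\emptyset$, audits are never abandoned.

\medskip\noindent\textbf{Hypothesis Tests.} An audit that reaches its end performs two kinds of test on its $n$ periods. The \emph{cell test} of a selected probe flags $j$ if $|\hat\delta|>\epsilon_l/(4\bar s)$, where
\[
\hat\delta=\frac1{n|E|}\sum_tZ_t\Big(\one\{X_t\in E\}-\one\{X_t\in E^{-j},\,U_t\le2^{-l}\}\Big).
\]
The \emph{quadratic test} is run for every $(I,j)$ and every level-$l$ bin $Q\subseteq A_l$. Divide the $n$ periods into $2\lambda$ equal groups. For group $i$, form the vector $z^{(i)}$ indexed by the $2^{lr}$ cells $E\subseteq Q$, with entries
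\[
z^{(i)}_E=\sum_{t\text{ in group }i}\one\{U_t\le\theta_Q\}\,Z_t\Big(\one\{X_t\in E\}-2^{-l}\one\{X_t\in E^{-j}\}\Big).
\]
Let $\eta=n\theta_Q2^{-l(m+r)}/(2\lambda)$. The test flags $j$ if $\langle z^{(2i-1)},z^{(2i)}\rangle>16\eta2^{lr/2}$ for more than half of $i=1,\dots,\lambda$.

\section{Concluding Remarks}

\textbf{Summary and Implications.} Self-similarity reveals the smoothness at coarse scales, but it does not reveal whether a further covariate matters at fine scales. A regret budget of $\sqrt T$ always suffices to check this. When the margin condition permits regret below $\sqrt T$, the check can become the dominant cost, and that cost can grow linearly in the number of recorded covariates. Removing covariates that are known to be irrelevant then has a value that minimax rates for a known intrinsic dimension do not show.

\medskip\noindent\textbf{Avenues for Future Research.} For $s\ge3$ and intermediate $d$, the optimal trade-off lies between the bounds given by $F_s(B,d)$ and $F_s(B,d^{s-1})$, and we have not determined it. Our upper bound uses the independence of the covariates, and we do not know whether dependence raises the cost. The case $\beta>1$ is also not treated here.

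\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Balcan, M.-F., E. Blais, A. Blum, and L. Yang (2012). Active property testing. \emph{FOCS}.

Cai, C., T. T. Cai, and H. Li (2024). Transfer learning for contextual multi-armed bandits. \emph{Annals of Statistics}.

Foster, D. J., A. Krishnamurthy, and H. Luo (2019). Model selection for contextual bandits. \emph{NeurIPS}.

Goldreich, O. (2014). On multiple input problems in property testing. \emph{RANDOM}.

Guan, M. Y. and H. Jiang (2018). Nonparametric stochastic contextual bandits. \emph{AAAI}.

Gur, Y., A. Momeni, and S. Wager (2022). Smoothness-adaptive contextual bandits. \emph{Operations Research}. arXiv:1910.09714.

Hadiji, H. (2019). Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}.

Hu, Y., N. Kallus, and X. Mao (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}.

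Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Li, W., N. Chen, and L. J. Hong (2023). Dimension reduction in contextual online learning via nonparametric variable selection. \emph{JMLR}. arXiv:2009.08265.

Locatelli, A. and A. Carpentier (2018). Adaptivity to smoothness in $\mathcal X$-armed bandits. \emph{COLT}.

Ma, W. and T. T. Cai (2025). Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Marinov, T. and J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}.

Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. \emph{Annals of Statistics}.

Peres, Y., K. Talwar, and U. Wieder (2010). The $(1+\beta)$-choice process and weighted balls-into-bins. \emph{SODA}.

Reeve, H., J. Mellor, and G. Brown (2018). The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. \emph{ALT}.

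Rigollet, P. and A. Zeevi (2010). Nonparametric bandits with covariates. \emph{COLT}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\par\endgroup

\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Steps 1 and 2 construct a family of instances in $\cP_s^{\rm ss}$. Step 3 proves the bound $cT^{\zeta_s}$. Steps 4--6 find a mixture of these instances that the policy cannot tell apart from $\sP_0$, and bound the regret under it. In this proof $\lambda=\log T$, and $T$ is large.

\paragraph{Step 1 (Constructing problem instances).}
Let $\sigma(u)=c_0\,\mathrm{sign}(u)|u|^\beta$, which is $\beta$-H\"older with constant $2c_0$. Let $G(x)=-ax_1^{1/a}$, which is $1$-Lipschitz. The gap function of $\sP_0$ is $g_0=\sigma\circ G$.

Fix integers $H\ge2$ and $1\le M\le H^{1-a}$, and put $\Delta=H^{-\beta}$ and $K=H^{s-1}$. The \emph{slab} is the set $\{x:H^{-a}/2\le x_1\le H^{-a}\}$. With $c_1=a2^{-1/a}$ and $c_2=c_0c_1^\beta$, one has on the slab
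\begin{equation}\label{eq:slab}
c_1/H\le-G\le1/H,\qquad g_0\le-c_2\Delta .
\end{equation}
Cut the slab along $x_1$ into $M$ equal \emph{strips}, each of width at least $1/(2H)$. Let $\psi(x_1)$ vanish outside the slab, and on each strip let it be the tent function equal to $0$ at the ends and $1$ at the midpoint. It is $4H$-Lipschitz.

Choose $N=\lfloor(d-1)/(s-1)\rfloor\ge d/(2s)$ disjoint blocks $J_1,\dots,J_N\subseteq\{2,\dots,d\}$ of size $s-1$. Divide $[0,1]^{s-1}$ into $K$ cubes of side $1/H$. Let $v_i(x)\in\{1,\dots,K\}$ index the cube containing $x_{J_i}$, and let $o_i(x)$ be its center. Define
\[
\tau_i(x)=1-2H\|x_{J_i}-o_i(x)\|_\infty,\qquad \phi_i=\frac8H\psi\tau_i,\qquad \varphi_i=\sigma(G+\phi_i)-\sigma(G).
\]
The function $\tau_i$ takes values in $[0,1]$ and is $2H$-Lipschitz, so $\phi_i$ is $48$-Lipschitz. Hence $\varphi_i$ is $\beta$-H\"older with constant $100c_0$, and $0\le\varphi_i\le\Delta/16$.

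Given $i$, a \emph{box} is the intersection of a strip with a set $\{v_i(x)=v\}$. For any $\omega:[0,1]^d\to\{-1,0,1\}$ that is constant on each box, let $\sP_{i,\omega}$ have $f_2$ as in \eqref{eq:nominal} and gap function
\[
g=g_0+\omega\varphi_i .
\]
The \emph{core} of a box is the part where $\psi\ge1/2$ and $\tau_i\ge1/2$. It occupies a fraction $2^{-s}$ of the box. By \eqref{eq:slab}, on a core one has $g\ge c_0\Delta$ if $\omega=1$, and $g\le-c_2\Delta$ otherwise.

\paragraph{Step 2 (Verifying the assumptions).}
The payoffs lie in $[1/4,3/4]$ and depend on the $s$ coordinates in $\{1\}\cup J_i$. Since $\varphi_i$ vanishes on the walls of the boxes and outside the slab, $\omega\varphi_i$ is $\beta$-H\"older with constant $200c_0$. Both payoffs therefore have H\"older constant at most $203c_0\le L$. The average of $f_2$ over $[0,q^{-l}]^d$ exceeds $f_2(0)$ by $c_0q^{-l\beta}/(1+\beta)\ge bq^{-l\beta}$, which gives self-similarity.

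For the margin condition, note that $|g|\ge|g_0|$ outside the boxes with $\omega=1$, and that $\Prob\{|g_0|\le\delta\}\le C\delta^\alpha$. This also shows that $\sP_0\in\cP_1^{\rm ss}$. In the boxes with $\omega=1$, the inequality $|g|\le\delta$ means that $|G+\phi_i|\le u:=(\delta/c_0)^{1/\beta}$.

If $u\ge c_1/(2H)$, the whole slab has mass at most $H^{-a}\le Cu^a$. Otherwise, \eqref{eq:slab} forces $\psi(x_1)\ge c_1/16$. Given $x_1$, the value of $\tau_i$ must then lie in an interval of length at most $4uH/c_1$. The variable $\tau_i$ is independent of $x_1$ and has density at most $s-1$. The mass in question is thus at most $CH^{-a}\cdot uH\le Cu^a$, because $uH\le1$ and $a\le1$. Since $u^a=(\delta/c_0)^\alpha$, we conclude that $\sP_{i,\omega}\in\cP_s^{\rm ss}$.

\paragraph{Step 3 (The minimax term).}
This step is the argument of Rigollet and Zeevi (2010), applied to our family. Take $H=\lceil T^{1/(2\beta+s)}\rceil$, $M=\lfloor H^{1-a}\rfloor$ and $i=1$, and give the boxes independent uniform signs. Each box has mass at most $H^{-s}$. Flipping one sign therefore changes the law of the history by a Kullback--Leibler divergence of at most $CTH^{-s}\Delta^2\le C$.

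The two error probabilities of any test between laws at divergence $\KL$ sum to at least $\frac12e^{-\KL}$ (Tsybakov 2009, Lemma 2.6). Since $X_t$ is independent of the past, the policy pulls the wrong arm with probability at least $c$, conditionally on $X_t$ lying in any given core. The cores have total mass $2^{-s-1}H^{-a}$, so
\begin{equation}\label{eq:minimax}
\sup_{\sP\in\cP_s^{\rm ss}}\cR^\pi(\sP;T)\ge cTH^{-a}\Delta\ge cT^{\zeta_s}\qquad\text{for every policy }\pi.
\end{equation}

\paragraph{Step 4 (Selecting a strip).}
Fix a value $H_1\ge H_B$ of the variable in \eqref{eq:F}. If $H_1\ge T^{1/(2\beta+s)}$, its term in \eqref{eq:F} is at most $T^{\zeta_s}$ and is covered by \eqref{eq:minimax}. Assume otherwise. Let $\gamma=10^{-4}$ and, for a large constant $C_1$, set
\[
H=\lceil C_1\lambda^3H_1\rceil,\quad \nu_0=\frac{4B\Delta}{c_2},\quad
M=\Big\lceil\frac{2\lambda^3\nu_0}{\gamma^2K}\Big\rceil,\quad
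n=\Big\lceil\frac{\nu_0}{M\Delta^2}\Big\rceil,\quad \nu=n\Delta^2 .
\]
Since $\beta+s-a\ge1$, we have $H^{\beta+s-a}\ge C_1\lambda^3B$. Hence either $M=1$ or $M\le C\lambda^3BH^{1-\beta-s}\le H^{1-a}$, so $M$ is admissible in Step 1.

Because $B\ge T^{\zeta_1}$, $H$ is at least a fixed power of $T$. For large $T$ it follows that $\lambda\Delta\le1$ and $\sqrt K\ge\lambda^3$, while the upper bound on $H_1$ gives $K\le\gamma T$. Also $\nu_0/(M\Delta^2)\ge1$: this is clear if $M=1$, and otherwise $\nu_0/M\ge cK/\lambda^3$. Therefore
\begin{equation}\label{eq:nu}
\nu\le2\nu_0/M,\qquad \lambda^3\nu\le\gamma^2K,\qquad n\Delta\le CB .
\end{equation}

Under $\sP_0$, each pull of arm 1 in the slab costs at least $c_2\Delta$. Some strip therefore receives at most $B/(c_2\Delta M)\le n/4$ such pulls in expectation. Fix this strip, and let $\mathcal E$ be the event that it receives fewer than $n$ pulls of arm 1. By Markov's inequality, $\mathcal E$ has probability at least $3/4$ under $\sP_0$.

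Let $\pi'$ follow $\pi$ until the $n$th such pull, and pull arm 2 thereafter. Under any instance, $\mathcal E$ has the same probability for $\pi$ and for $\pi'$.

\paragraph{Step 5 (Information obtained by selective sampling).}
Let $\rho\in(0,1/2]$. On each box of the chosen strip, let $\omega$ independently equal $+1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise. Let $\omega=0$ off the strip. Write $\Prob_0$ for the law of the history of $\pi'$, including its randomization, under $\sP_0$. Write $\Prob_i$ for this law under $\sP_{i,\omega}$, averaged over $\omega$.

\begin{lemma}[Information bound]\label{lem:info}
If $\lambda\ge1$, $\lambda\Delta\le1$ and $\lambda^2\nu\le K$, then
\[
\frac1N\sum_{i=1}^N\KL(\Prob_0,\Prob_i)\le50\Big(\frac{\rho^2\nu^2}K+\frac{\rho\nu\lambda^3}N+\frac KT\Big).
\]
\end{lemma}

\begin{proof}
All expectations are under $\Prob_0$. Let $\chi_t$ indicate that arm 1 is pulled in the strip in period $t$, so that $\sum_t\chi_t\le n$. With $f_1$ as in \eqref{eq:nominal}, put
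\[
\xi_{it}=\chi_t\,\varphi_i(X_t)\frac{Y_t-f_1(X_t)}{f_1(X_t)(1-f_1(X_t))},\qquad
\Gamma^\pm_{iv}(t)=\prod_{t'\le t:\ v_i(X_{t'})=v}(1\pm\xi_{it'}).
\]
Then $|\xi_{it}|\le\Delta/4$, and $\xi_{it}$ has mean zero given the past, $X_t$ and the arm. Moreover,
\[
\frac{d\Prob_i}{d\Prob_0}=\prod_{v=1}^K\Big(1-\rho+\rho\,\frac{\Gamma^+_{iv}(T)+\Gamma^-_{iv}(T)}2\Big).
\]

\emph{Reduction to two sums.} Let $y_{iv}=(\Gamma^+_{iv}-\Gamma^-_{iv})/2$ and $z_{iv}=(\Gamma^+_{iv}+\Gamma^-_{iv})/2-1$, both stopped at the first time that $|y_{iv}|\ge1$. From that time on, call the pair $(i,v)$ \emph{exposed}. When $v_i(X_t)=v$ and the pair is not yet exposed, $y_{iv}$ changes by $\xi_{it}(1+z_{iv})$ and $z_{iv}$ changes by $\xi_{it}y_{iv}$. Both processes are thus martingales started at $0$.

Since $(1+z_{iv})^2-y_{iv}^2=\Gamma^+_{iv}\Gamma^-_{iv}\le1$ before exposure, we have $0<1+z_{iv}\le\sqrt2$ up to that time. So the increments of $y_{iv}$ are at most $\Delta$ in absolute value, and $|z_{iv}|\le1$ always.

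An unexposed pair contributes $-\log(1+\rho z_{iv})\le-\rho z_{iv}+\rho^2z_{iv}^2$ to $-\log(d\Prob_i/d\Prob_0)$. An exposed pair contributes at most $-\log(1-\rho)\le2\rho\le-\rho z_{iv}+3\rho$. As $\E z_{iv}(T)=0$,
\begin{equation}\label{eq:KLsum}
\sum_i\KL(\Prob_0,\Prob_i)\le\rho^2\,\E\sum_{i,v}z_{iv}(T)^2+3\rho\,\E\,\#\{\text{exposed pairs}\}.
\end{equation}

\emph{What selection can gain.} Let $w_{iv}\in[0,1]$ be weights determined before period $t$. The indices $v_1(X_t),\dots,v_N(X_t)$ are independent and uniform. Since $e^w\le1+2w$ on $[0,1]$, the conditional expectation of $\exp(\sum_iw_{i,v_i(X_t)})$ is at most $\exp(\frac2K\sum_{i,v}w_{iv})$. Using $\max\{u,0\}\le e^u$, we obtain
\begin{equation}\label{eq:select}
\sum_iw_{i,v_i(X_t)}\le\frac2K\sum_{i,v}w_{iv}+\lambda+e_t,\qquad\text{where }e_t\ge0\text{ and }\E e_t\le e^{-\lambda}=\frac1T.
\end{equation}
This holds pathwise, so it may be multiplied by $\chi_t$, however $\chi_t$ depends on $X_t$.

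\emph{The first sum.} Let $V_t=\sum_{i,v}y_{iv}(t)^2$. A pull changes at most one pair in each block, so $\E V_T\le Nn\Delta^2=N\nu$. Doob's inequality gives $\E\max_tV_t\le4N\nu$. Apply \eqref{eq:select} with $w_{iv}=y_{iv}(t-1)^2$ for unexposed pairs, and $w_{iv}=0$ for the others. By orthogonality of martingale increments,
\[
\E\sum_{i,v}z_{iv}(T)^2\le\Delta^2\,\E\sum_t\chi_t\Big(\frac{2V_{t-1}}K+\lambda+e_t\Big)\le\frac{8N\nu^2}K+2\nu\lambda .
\]

\emph{The second sum.} Let $\Phi_t=\sum_{i,v}\cosh(\lambda y_{iv}(t))/\cosh\lambda$. Then $\Phi_T$ bounds the number of exposed pairs, and $\Phi_0\le2NK/T$. By Hoeffding's lemma, a centered increment bounded by $\Delta$ multiplies the expected value of $\cosh(\lambda y_{iv})$ by at most $e^{\lambda^2\Delta^2/2}\le1+\lambda^2\Delta^2$. Apply \eqref{eq:select} with the summands of $\Phi_{t-1}$ as weights for unexposed pairs, and weight $0$ for the others. This gives
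\[
\E[\Phi_t\mid\text{past},X_t,\chi_t]\le\Big(1+\frac{2\lambda^2\Delta^2\chi_t}K\Big)\Phi_{t-1}+\lambda^2\Delta^2\chi_t(\lambda+e_t).
\]
Divide by $\prod_{t'\le t}(1+2\lambda^2\Delta^2\chi_{t'}/K)$, which lies in $[1,e^2]$ because $\lambda^2\nu\le K$. Taking expectations and summing over $t$ yields
\[
\E\Phi_T\le e^2\big(2NK/T+2\lambda^3\nu\big).
\]
Substituting the two bounds into \eqref{eq:KLsum} proves the lemma.
\end{proof}

\paragraph{Step 6 (Lower bound on regret).}
Take
\[
\rho=\gamma\min\Big\{1,\frac{\sqrt K}\nu,\frac N{\lambda^3\nu}\Big\}.
\]
By Lemma~\ref{lem:info}, some $i$ has $\KL(\Prob_0,\Prob_i)\le150\gamma\le1/32$. Pinsker's inequality then gives $\Prob_i(\mathcal E)\ge5/8$. From here on, run $\pi$ on the random instance $\sP_{i,\omega}$.

By \eqref{eq:nu}, $\rho K\ge1/\gamma$ for large $T$. By Chebyshev's inequality, with probability at least $7/8$ there are at least $\rho K/4$ boxes with $\omega=1$. Their cores then have mass at least $\mu:=2^{-s-3}H^{-a}\rho/M$. We have $M\nu\le2\nu_0$, and $1/M\ge c\min\{1,\sqrt K/\nu_0\}$ because $\sqrt K\ge\lambda^3$. Hence
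\begin{align}
T\mu\Delta&\ge cTH^{-a}\min\Big\{\Delta,\frac{\sqrt K}B,\frac d{\lambda^3B}\Big\}\nonumber\\
&\ge\frac c{\lambda^6}\,TH_1^{-a}\min\Big\{H_1^{-\beta},\frac{H_1^{(s-1)/2}}B,\frac dB\Big\}.\label{eq:final}
\end{align}

It remains to show that the worst-case regret is at least $cT\mu\Delta$. If $T\mu\le32n$, then $T\mu\Delta\le CB\le CT^{\zeta_s}$ by \eqref{eq:nu}, and \eqref{eq:minimax} applies. Otherwise, by Chebyshev's inequality, the cores with $\omega=1$ receive at least $T\mu/2$ covariates with conditional probability at least $7/8$. So with probability at least $5/8-1/4$, this happens together with $\mathcal E$. The policy then pulls arm 2 in these cores at least $T\mu/4$ times, and loses at least $c_0\Delta$ each time. The regret averaged over $\omega$ is thus at least $cT\mu\Delta$. Taking the supremum of \eqref{eq:final} over $H_1$ completes the proof. \hfill$\blacksquare$

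\subsection{Proof of Theorem~\ref{thm:upper}}

We bound the regret of one stage that starts with $R\subseteq S$. Steps 1 and 2 show that all estimates and tests are reliable. Steps 3 and 4 show that the stage ends early if ignoring $S\setminus R$ is costly. Steps 5 and 6 add up the regret. By enlarging $C$, we may assume that $T$ exceeds any fixed constant.

\paragraph{Step 1 (Preliminaries).}
Count time from the start of the stage. Attach to every period the value $Z_t$ that exploration would produce, so that the pairs $(X_t,Z_t)$ are i.i.d. Define the sets $A_l$, the requests, the charges and the tests for $T$ periods, as though the stage never ended and no audit were abandoned. Elimination ignores the audits, and each test that is performed uses only periods requested by its own audit. These objects therefore agree with the actual ones as long as the stage lasts and the audit in question is not abandoned.

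Let $g_I(x)$ be the average of $g$ over the coordinates outside $I$. Each $g_I$ is $\beta$-H\"older with constant $2L$, so it varies by at most $\epsilon_l/8$ over an $(I,l)$-cell. For a probe $(I,j,E)$, put $\delta(E)=g(E)-g(E^{-j})$. Then $\E\hat\delta=\delta(E)$, and $\delta(E)=0$ if $j\notin S$. Call the probe \emph{strong} if $|\delta(E)|\ge\epsilon_l/(2\bar s)$. Given $(I,j)$, let $M_Q$ be the number of strong probes in the bin $Q$.

We shall use the following two bounds, of which the first is the margin condition:
\begin{equation}\label{eq:basic}
\E\big[|g|\one\{|g|\le18\epsilon_l\}\big]\le C_22^{-l(\beta+a)},\qquad
\min\{T,2^{l(2\beta+s)}\}\,2^{-l(\beta+a)}\le T^{\zeta_s}.
\end{equation}

\paragraph{Step 2 (Desirable event).}
Let $h_l=|g_R|\one\{|g_R|\le6\epsilon_l\}$. We claim that, with probability at least $1-1/T$, the following hold for all phases and audits completed within $T$ periods:
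\begin{enumerate}
\item[(a)] $|\hat g(Q)-g(Q)|\le\epsilon_l/8$ for every estimated bin;
\item[(b)] the sum of $h_l(X_t)$ over the $n$ periods of a level-$l$ audit is at most $2n\E h_l+\lambda$;
\item[(c)] a cell test flags $j$ if its probe is strong, and does not if $j\notin S$;
\item[(d)] a quadratic test flags $j$ if $\theta_QM_Q\ge2^{lr/2}$, and does not if $j\notin S$.
\end{enumerate}
For each statement, condition on the history before the phase or audit, and on the audit's variables $V_Q$ and coins.

The summands of $\hat\delta$ are bounded by $2$ and have second moment at most $8|E|$. Let $u=2^{-l\beta}/\bar s\le\min\{1,\epsilon_l/(8\bar s)\}$. Bernstein's inequality gives
\[
\Prob\{|\hat\delta-\delta(E)|>u\}\le2\exp(-n|E|u^2/19)\le2e^{-\lambda}.
\]
This handles (c), and (a) follows in the same way. Statement (b) fails with probability at most $e^{-\lambda}$, because $h_l\in[0,1]$ and so $\E e^{h_l}\le e^{2\E h_l}$.

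For (d), put $K=2^{lr}$. The vectors $z^{(i)}$ are i.i.d.\ with mean $\eta\delta$, where $\delta=(\delta(E))_{E\subseteq Q}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ that subtracts averages along coordinate $j$. For $w\in\mathbb R^K$, a period with $X_t\in E\subseteq Q$ and $U_t\le\theta_Q$ contributes $Z_t(\Pi w)_E$ to $\langle w,z^{(i)}\rangle$, and other periods contribute $0$. Hence the covariance matrix $\Sigma$ of $z^{(i)}$ has operator norm at most $4\eta$. Each inner product in the test has mean $\mu=\eta^2\|\delta\|_2^2$ and variance
\[
\mathrm{tr}(\Sigma^2)+2\eta^2\delta^\top\Sigma\delta\le16\eta^2K+8\eta\mu .
\]
If $j\notin S$, then $\mu=0$, and the inner product exceeds $16\eta\sqrt K$ with probability at most $1/16$. If $\theta_QM_Q\ge\sqrt K$, then
\[
\mu\ge\eta\cdot\kappa2^{2l\beta}\theta_Q\cdot\frac{M_Q\epsilon_l^2}{4\bar s^2}\ge512\eta\sqrt K .
\]
In that case the inner product falls below $\mu/2$ with probability at most $1/8$, by Chebyshev's inequality. In both cases, Hoeffding's inequality shows that the majority vote errs with probability at most $e^{-\lambda/4}$.

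A completed phase has $2^{2l\lbeta}\le T$. There are thus at most $\lambda(dT)^{C'}$ statements in all, with $C'=C'(\lbeta,\bar s)$. A union bound proves the claim for large $\kappa$.

On this event, only coordinates of $S$ are flagged. Also, (a) and induction on $l$ give
\begin{equation}\label{eq:A}
\{|g_R|\le4\epsilon_l\}\subseteq A_l\subseteq\{|g_R|\le6\epsilon_l\}.
\end{equation}
On a bin settled at level $l$, the estimate $\hat g(Q)$ has the sign of $g_R$, and
\begin{equation}\label{eq:settled}
4\epsilon_l\le|g_R|\le12\epsilon_l .
\end{equation}

\paragraph{Step 3 (Where the omitted covariates matter).}
Partition the covariate space into the sets
\[
\mathcal N=\{|g-g_R|\le|g_R|/2\},\qquad
\cB_l=\{\epsilon_l<|g-g_R|\le\epsilon_{l-1}\}\setminus\mathcal N\quad(l\ge1).
\]
On $\mathcal N$, the functions $g$ and $g_R$ have the same sign and $|g|\le\frac32|g_R|$. On $\cB_l$, we have $|g_R|\le4\epsilon_l$ and $|g|\le6\epsilon_l$. In particular $\cB_l\subseteq A_l$ by \eqref{eq:A}, and
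\begin{equation}\label{eq:D}
D_l:=\E\big[|g|\one_{\cB_l}\big]\le\min\big\{C_22^{-l(\beta+a)},\ 6\epsilon_l|\cB_l|\big\}.
\end{equation}

Write $S\setminus R=\{j_1,\dots,j_q\}$ and $I_r=\{j_1,\dots,j_r\}$. For $x\in\cB_l$ and $0\le r\le q$, let $E_r$ be the $(R\cup I_r,l)$-cell containing $x$. Then
\[
|g(E_q)-g(E_0)|\ge|g(x)-g_R(x)|-\epsilon_l/4\ge\epsilon_l/2.
\]
By telescoping, some probe $(I_r,j_r,E_r)$ is strong. Consequently, if $\cB_l\neq\emptyset$, there is a deterministic $r\le s-m$ such that, for $(I,j)=(I_r,j_r)$,
\begin{equation}\label{eq:strong}
M:=\sum_{Q\subseteq A_l}M_Q\ \ge\ \max\big\{1,\ 2^{l(m+r)}|\cB_l|/\bar s\big\}.
\end{equation}

\paragraph{Step 4 (A costly omission is detected).}
Suppose $R\ne\emptyset$. Put $F=F_s(B,d^{s-1})$ and $C_3=\max\{C_2,192L\bar s\}$. Let $l^*$ be the smallest $l\ge1$ such that $2^{l(2\beta+s)}>T$ or $D_l>C_3F/T$. It is deterministic, and $l^*\le C\lambda$. We claim that, outside a further event of probability $1/T$, the stage lasts at most
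\begin{equation}\label{eq:length}
\min\{T,\ C\lambda2^{l^*(2\beta+s)}\}\quad\text{periods}.
\end{equation}
This is trivial if $2^{l^*(2\beta+s)}>T$. Otherwise write $l=l^*$ and $H=2^l$, so that $D_l>C_3F/T$. Take $r$ from \eqref{eq:strong}. Then $r\le s-1$, because $m\ge1$.

Let $p$ be the largest available rate not exceeding $\min\{1,BH^{-(\beta+m+r-a)}\}$. This quantity is at least $1/T$, so $p$ is at least half of it. The $\lambda$ audits with parameters $(l,r,p)$ end by time $C\lambda H^{2\beta+s}$, and we may assume that they end within $T$ periods. Condition on a sequence $(X_t,Z_t)_{t\le T}$ satisfying (a) and (b). These audits are then independent. We examine one of them.

\emph{The audit is unlikely to be abandoned.} It requests no exploration outside $A_l$. At a point of $A_l$, it makes a request with probability at most
\[
\E\theta_Q+d^r\cdot\frac p{d^r}\,(1+2^l2^{-l})=p\big(3+\log(1/p)\big)\le C\lambda p,
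\]
since there are at most $d^r$ pairs $(I,j)$. By \eqref{eq:A} and \eqref{eq:settled}, the charge is at most $h_l(X_t)$.

By Jensen's inequality, $\E h_l\le\E[|g|\one\{|g_R|\le6\epsilon_l\}]$. A point with $|g_R|\le6\epsilon_l$ either has $|g|\le9\epsilon_l$, or lies in $\cB_{l'}$ for some $l'<l$. For such $l'$ we have $D_{l'}<D_l$, by the choice of $l^*$. Hence \eqref{eq:basic} and \eqref{eq:D} give $\E h_l\le C\lambda H^{-\beta-a}$. By (b), the expected total charge is at most
\[
C\lambda p\,(2n_{l,m+r}\E h_l+\lambda)\le C\lambda^3pH^{\beta+m+r-a}\le C\lambda^3B .
\]
For large $T$, Markov's inequality shows that the audit is abandoned with probability at most $1/4$.

\emph{The audit is likely to look in the right place.} Say that the audit \emph{hits} if, for $(I,j)=(I_r,j_r)$, it selects a strong probe or has a bin with $\theta_QM_Q\ge H^{r/2}$. If $p=1$, it selects every probe and so it hits. Suppose $p<1$. Then $H\ge H_B$. With $W=\min\{d,\sqrt H\}^{s-1}$, definition \eqref{eq:F} gives
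\[
D_l>C_3H^{-a}\min\{H^{-\beta},W/B\}.
\]
By the first bound in \eqref{eq:D}, the minimum must equal $W/B$. The second bound in \eqref{eq:D} and \eqref{eq:strong} now give
\[
pM\ge\frac{BH^{a-\beta}|\cB_l|}{2\bar s}\ge\frac{BH^aD_l}{192L\bar s}\ge W\ge\min\{d^r,H^{r/2}\}.
\]

The coins miss all strong probes with probability at most $\exp(-pM/d^r)$. A bin with $M_Q\ge1$ produces a hit whenever $\theta_Q\ge\min\{1,H^{r/2}/M_Q\}$. This has probability at least $\min\{1,pM_Q/H^{r/2}\}$, independently over bins. So all bins fail with probability at most $\exp(-pM/H^{r/2})$. One of these two bounds is at most $1/e$, and the audit hits with probability at least $1/2$.

Each of the $\lambda$ audits thus hits and is completed with probability at least $1/4$. At least one does so, except with probability $(3/4)^\lambda\le1/T$. By (c) and (d), that audit flags a coordinate. This proves \eqref{eq:length}.

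\paragraph{Step 5 (Regret of a stage with $R\neq\emptyset$).}
On the events of Steps 2 and 4, a settled arm is optimal at every point of $\mathcal N$ in its bin. Every period with positive regret is therefore of one of the four kinds below. For kinds 1, 3 and 4, the regret is dominated by a sum of fixed non-negative functions of $X_t$ over a fixed set of periods, and we bound the expectation of that sum.
\begin{enumerate}
\item $X_t\in\mathcal N\cap A_{l-1}$ during phase $l$. Then $|g(X_t)|\le18\epsilon_l$. At most $C\lambda$ phases begin, so by \eqref{eq:basic} these periods contribute at most $C\lambda^2T^{\zeta_s}$.
\item $X_t\in\mathcal N$ lies in a settled bin, and an audit requests exploration. By \eqref{eq:settled}, the regret is at most $18$ times the charge. There are at most $C\lambda^3$ audits, so these periods contribute at most $C\lambda^7B$.
\item $X_t\in\cB_l$ with $l<l^*$. These periods contribute at most $T\sum_{l<l^*}D_l\le C\lambda F$.
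\item $X_t\in\cB_l$ with $l\ge l^*$. Then $|g(X_t)|\le6\epsilon_{l^*}$. By \eqref{eq:length} and \eqref{eq:basic}, these periods contribute at most $C\lambda T^{\zeta_s}$.
\end{enumerate}

\paragraph{Step 6 (The first stage, and conclusion).}
Let $R=\emptyset$, so that $g_R$ is a constant $\bar g$. We may assume $g\not\equiv0$.

Suppose first that $\|g-\bar g\|_\infty>|\bar g|/2$. Choose $l$ with $\epsilon_l<\|g-\bar g\|_\infty\le\epsilon_{l-1}$. Then $\cB_l\ne\emptyset$, and $|g|\le6\epsilon_l$ everywhere. Audits with $p=1$ select every probe and are not abandoned. By \eqref{eq:strong} and (c), the stage ends within $C\lambda2^{l(2\beta+s)}$ periods. By \eqref{eq:basic}, its regret is at most $C\lambda T^{\zeta_s}$.

Otherwise $g$ has constant sign, and $0<|g|\le\frac32|\bar g|$ everywhere. The margin condition then forces $|\bar g|\ge c$. By \eqref{eq:A}, $A_l$ is empty from some constant level on. After $C\lambda$ periods, the policy only pulls the optimal arm.

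In each stage, the exceptional events have conditional probability at most $2/T$, and they lead to regret at most $T$. If none occurs, then $R\subseteq S$ throughout and there are at most $s+1$ stages. Summing over the stages gives \eqref{eq:upper}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:joint}}

As in Gur et al.\ (2022), we estimate $\beta$ at a coarse scale and then under-smooth. Define $u>0$ by $u(4+2\bar s/\lbeta)=\lbeta/3$. Put $l=\lceil u\log_2T\rceil$, $h=2^{-l}$ and $l'=\lceil2l/\lbeta\rceil$. Pull uniformly random arms for
\[
\lceil C\lambda h^{-4}2^{l'\bar s}\rceil=O(\lambda T^{\lbeta/3})=O(\lambda T^{\zeta_1})
\]
periods. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ this estimates the average of each $f_k$, over every $(I,l')$-cell with $|I|\le\bar s$, to within $h^2$.

Let $\hat w$ be the largest difference between two estimates that have the same $k$ and $I$ and whose cells lie in a common $(I,l)$-cell. Smoothness gives $\hat w\le Lh^\beta+2h^2$. For $I=S$, each cell average is within $Lh^2$ of the values of $f_k$ on that cell. So self-similarity gives $\hat w\ge bh^\beta-(2L+2)h^2$ once $l\ge l_0$. For large $T$, it follows that $|\log\hat w/\log h-\beta|\le C/\log T$.

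Let $\hat\beta$ be the point of $[\lbeta,1]$ closest to $\log\hat w/\log h-\log\log T/\log T$, with $\hat\beta=1$ if $\hat w=0$. For large $T$,
\[
\beta-2\log\log T/\log T\le\hat\beta\le\beta .
\]
Run \texttt{AFS} with smoothness $\hat\beta$ and budget $T^{\vartheta(\hat\beta)}$ on the remaining periods. Assumptions 1--3 hold with $\hat\beta$ in place of $\beta$, so Theorem~\ref{thm:upper} applies at $\hat\beta$.

To compare the bounds at $\hat\beta$ and $\beta$, write $H=T^x$ in \eqref{eq:F}. Values $x>1$ contribute at most $T^{\zeta_s}$. For $x\le1$, the base-$T$ logarithm of the expression under the supremum is Lipschitz in $(x,\beta)$, uniformly in $T$ and $N$. The lower limit $\vartheta(\beta)/(\beta+s-\alpha\beta)$ of $x$ is at most $1$, and is Lipschitz in $\beta$. Hence $\log_T\max\{B,T^{\zeta_s},F_s(B,d^{s-1})\}$ is Lipschitz in $\beta$. Replacing $\hat\beta$ by $\beta$ therefore changes the bound by at most a fixed power of $\log T$. \hfill$\blacksquare$

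\subsection{Proof of Corollary~\ref{cor:cost}}

For Part 1, apply Theorem~\ref{thm:joint} with $\vartheta\equiv1/2$. Then use \eqref{eq:free} and $\zeta_s\ge\zeta_1\ge1/2$.

For Part 2, we have $\zeta_1<1/2$. Choose $s\ge3$ and a number $\vartheta$ with
\[
\zeta_1<\vartheta<\frac12-\frac1{2(2\beta+s)}.
\]
If a policy has regret above $T^\vartheta$ on $\sP_0$, it misses the rate $T^{\zeta_1}$ by a power of $T$. Otherwise Theorem~\ref{thm:lower} applies with $B=T^\vartheta\le d$. By \eqref{eq:Fs}, the ratio $F_s(B,d)/T^{\zeta_s}$ is then a positive power of $T$.

For Part 3, write $B=xT^{1/3}$ with $1\le x\le T^{1/6}$. By \eqref{eq:F2},
\[
F_2(B,d)/\sqrt T=\min\{dx^{-3/2},\ T^{1/12}x^{-5/4}\}.
\]
This decreases in $x$, and equals $x$ at $x^*=\min\{d^{2/5},T^{1/27}\}$. Theorem~\ref{thm:upper} with $B=x^*T^{1/3}$ gives $\Lambda=\widetilde O(x^*)$. Conversely, a policy either has regret above $x^*T^{1/3}$ on $\sP_0$, or, by Theorem~\ref{thm:lower}, has worst-case regret $\widetilde\Omega(x^*\sqrt T)$ over $\cP_2^{\rm ss}$. \hfill$\blacksquare$

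\end{document}
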